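# Estimating Robust $p$-Wasserstein Distances in Near-Linear Time in Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial $p$-Wasserstein distances, and the $p$-RPW distance built from them, resist noise by leaving some mass untransported. We show that this tolerance, combined with the triangle inequality, allows an algorithm to skip almost the entire distance matrix. Suppose the transported mass may fall short by any fixed $\delta>0$. Then, in any $n$-point metric and for all $p\in[1,\infty]$, the partial $p$-Wasserstein distance can be estimated within a factor $O(\log\log n)$ in $\tilde O(n)$ time, and within a factor $O(\log(1/\varepsilon))$ in $\tilde O(n^{1+\varepsilon})$ time. For small $\delta$, the best earlier running time we know of, at any approximation factor, is barely subquadratic. We also prove that the factor must depend on $\delta$: for every $p>1$ and every constant $c$, there is a $\delta>0$ such that telling a $p$-RPW distance of at most $\delta$ from one above $c\delta$ requires $n^{6/5}$ distance evaluations.

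## 1. Introduction

Consider probability distributions $\mu$ and $\nu$ whose supports $A$ and $B$ have $n$ points in total. A metric $\mathrm d$ on $A\cup B$ is available through an oracle that returns one distance in unit time. A *transport plan* is a nonnegative function $\sigma$ on $A\times B$ whose marginals are bounded by $\mu$ and $\nu$. Its cost is $(\sum_{a,b}\sigma(a,b)\mathrm d(a,b)^p)^{1/p}$, or the length of its longest edge when $p=\infty$. The *$\alpha$-partial $p$-Wasserstein distance* $W_{p,\alpha}$ is the least cost of a plan of total mass $\alpha$. We set $W_{p,\alpha}=0$ for $\alpha\le0$.

**Noise Sensitivity:** A small amount of misplaced mass can dominate $W_{p,1}$. Raghvendra et al. (2024) therefore proposed the $(p,k)$-RPW distance
$$\mathrm{RPW}_{p,k}:=\min\{u\ge0: W_{p,1-u}\le ku\},$$
called the $p$-RPW distance when $k=1$. An additive approximation of it may be slightly wrong about the amount of transported mass. In the same spirit, we call $w$ a *$(c,\delta)$-estimate* of $W_{p,\alpha}$ if
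$$W_{p,\alpha-\delta}\le w\le c\,W_{p,\alpha}.$$

**Quadratic Algorithms:** Lahn et al. (2025) obtained an $O(\log n)$-approximation of $W_{p,1}$ in near-quadratic time from $p$ random trees. Agarwal et al. (2026) reduced the factor to $4+\varepsilon$. Lahn et al. also approximated the RPW distance within an additive $\delta$ in $O(n^2/\delta^3)$ time. Their first algorithm uses the triangle inequality but not robustness, and their second uses robustness but not the triangle inequality. Both read every distance. Faster methods exist for metrics that come with an efficient nearest neighbor structure (Andoni et al., 2026), which general metrics lack.

**Sublinear Algorithms:** Beretta and Rubinstein (2024) compute a $(1,\delta)$-estimate for the assignment problem with arbitrary costs in $n^{2-\Omega_\delta(1)}$ time. The exponent tends to $2$ as $\delta\to0$. In $\tilde O(n)$ time, Behnezhad (2021) estimates the size of a maximum matching within a factor of about $2$, which here corresponds to giving up half of the mass.

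**Lower Bounds:** Neither ingredient gives near-linear time on its own. For $\delta=0$, any constant factor requires $\Omega(n^2)$ queries even in a metric (Bădoiu et al., 2005). Without the triangle inequality, $(c,\delta)$-estimates for costs in $\{0,1\}$ determine the size of a maximum matching up to $O(\delta n)$, whatever $c$ is. Azarmehr et al. (2025) showed that this takes $\Omega(n^{2-\varepsilon})$ queries once $\delta$ is small enough in terms of $\varepsilon$. Their bound extends to additive approximation in metrics, but all distances in those instances lie within a factor $2$ of each other. This leaves the following question.

*Do robustness and the triangle inequality together allow $p$-Wasserstein distances to be approximated in time nearly linear in the number of points?*

### 1.1. Our Results

We answer this question positively, with a factor whose dependence on $n$ is exponentially smaller than that of tree embeddings. Throughout, $\tilde O$ hides factors polylogarithmic in $n/\delta$, and "with high probability" means with probability at least $1-(\delta/n)^2$.

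**Near-Linear Estimation:** One output serves every $p$, and the running time does not depend on the spread of the metric.

**Theorem 1.1.** *Given $\alpha\le1$ and $\delta,\varepsilon\in(0,1/2]$, one can compute in expected time $\tilde O(n^{1+\varepsilon}/\delta^6)$ a number that, with high probability, is a $(c_p,\delta)$-estimate of $W_{p,\alpha}$ for every $p\in[1,\infty]$, where*
$$c_p=O\!\left(\delta^{-3-1/p}\log\frac1{\varepsilon\delta}\right).$$
*For fixed $\delta$, the choice $\varepsilon=1/\log n$ gives a factor $O(\log\log n)$ in $\tilde O(n)$ time.*

The last running time is optimal up to logarithmic factors. Indeed, it takes $\Omega(n)$ queries to decide whether $B$ is a shuffled copy of an equilateral set $A$ or all distances are equal.

**Corollary 1.2.** *In expected time $\tilde O(n^{1+\varepsilon}/\delta^7)$, with high probability, one can*

1. *compute, for a given $k>0$, a number between $\mathrm{RPW}_{p,c_pk}-\delta$ and $\mathrm{RPW}_{p,k}+\delta$;*
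2. *distinguish $\mathrm{RPW}_{p,1}>\delta$ from $\mathrm{RPW}_{p,1}\le\delta'$, for some $\delta'=\Omega\big(\delta^{4+1/p}/\log\frac1{\varepsilon\delta}\big)$.*

The algorithm rests on a trade between two costs. Matching size can be estimated by local exploration, with a number of steps polynomial in the degree, but listing the neighbors of a point normally takes $n$ queries. If points have about $v$ close neighbors, however, they can reach one another through $n/v$ random *hubs*. A step then becomes $v$ times cheaper, and this saving pays for a degree of $v^{\Omega(1)}$. All neighborhood sizes from $v$ to $v^{1+\Omega(1)}$ can thus be handled together. Only $O(\log\log n)$ such ranges are needed, and the approximation factor is the price of separating them.

**Lower Bound:** The polynomial gap in Corollary 1.2 cannot be replaced by a constant one.

**Theorem 1.3.** *For every $p\in(1,\infty]$ and integer $c\ge2$, there is a $\delta>0$ with the following property. Any randomized algorithm that distinguishes $\mathrm{RPW}_{p,1}\le\delta$ from $\mathrm{RPW}_{p,1}>c\delta$ with probability $2/3$, on metrics of diameter at most $1$, makes more than $n^{6/5}$ queries for infinitely many $n$.*

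A $(c,\delta)$-estimate of $W_{p,1-\delta}$ separates these two cases. Hence, for $p>1$ and $\varepsilon<1/5$, the factor in Theorem 1.1 must grow as $\delta\to0$.

Our algorithm returns a value rather than a plan, and its constants are large. We do not know whether $\log\log n$ is necessary for fixed $\delta$, or whether Theorem 1.3 holds for $p=1$.

## 2. A Hub Based Decomposition

Let $F(r)$ be the largest mass that can be transported along edges of length at most $r$. Fix $r\ge0$ and a small $\gamma>0$. In this section, we split the estimation of $F(r)$ into a few disjoint subproblems, which we solve in Section 3.

Let $N=2\lceil n/\gamma\rceil$. Round the masses up or down to multiples of $2/N$, preserving both totals, and split them into atoms of mass $2/N$. From now on, $A$ and $B$ denote these sets of atoms, and $X=A\cup B$ has size $N$. Let $M(r)$ be the maximum size of a matching between $A$ and $B$ with edges of length at most $r$. Rounding changes the masses by at most $\gamma$ in total, so for every $r$,
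$$|F(r)-2M(r)/N|\le\gamma. \tag{1}$$

### 2.1. Hubs, Levels, and Clusters

We use nested samples with doubly exponential rates, as in Thorup and Zwick (2005; 2006). The random radius and the clusters of level $0$ follow Călinescu et al. (2001) and Fakcharoenphol et al. (2003).

Let $f=\lceil C_0/\gamma^2\rceil$ for a large absolute constant $C_0$. Set $m_0=\lceil N/\gamma\rceil$ and, for $\ell\ge1$,
$$t_1=\frac f\gamma N^{\varepsilon/f},\qquad t_{\ell+1}=t_\ell^{1+1/f},\qquad m_\ell=\frac{N^{1+\varepsilon}}{t_\ell^{\,f}}.$$
Thus $m_1=N(\gamma/f)^f$, and $m_{\ell+1}=m_\ell/t_\ell$ for $\ell\ge1$. Let $L$ be the number of indices $\ell\ge1$ with $m_\ell\ge1$. Since $t_1^f\ge N^\varepsilon$, we have $(1+1/f)^{L-1}\le(1+\varepsilon)/\varepsilon$, and so $L=O(f\log(1/\varepsilon))$. Since $t_{\ell+f}\ge t_\ell^2$,
$$\sum_{\ell\ge1}\frac1{t_\ell}\le\frac{2f}{t_1}\le2\gamma. \tag{2}$$
Define
$$T=\left\lceil\frac{L+1+\ln(m_0/m_1)}{\gamma}\right\rceil=O\!\left(\gamma^{-3}\log\frac1{\varepsilon\gamma}\right).$$

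Choose $J$ uniformly from $\{1,\dots,T\}$ and put $R=(2J-1)r$. Draw *hubs* $z_1,z_2,\dots$ independently and uniformly from $X$. The algorithm stores only the first $m_0$ of them. Let $h(x)$ be the least $i$ with $\mathrm d(x,z_i)\le R$. For $0\le\ell\le L$, the points of *level* $\ell$ are
$$X_\ell=\{x: m_{\ell+1}<h(x)\le m_\ell\}.$$
Each integer $i\in(m_{\ell+1},m_\ell]$ defines a *cluster* of level $\ell$:
$$C_i=\begin{cases}\{x:h(x)=i\}&\text{if }\ell=0,\\ \{x\in X_\ell:\mathrm d(x,z_i)\le R\}&\text{if }\ell\ge1.\end{cases}$$
The clusters of level $0$ are disjoint, while those of a higher level may overlap. Every cluster has diameter at most $2R\le4Tr$.

### 2.2. Properties of the Decomposition

Fix a matching $M^*$ of size $M(r)$ whose edges have length at most $r$.

**Lemma 2.1.** *Each edge $(a,b)\in M^*$ lies inside some cluster with probability at least $1-2\gamma$.*

*Proof.* Let $h_j$ be the least $i$ with $\mathrm d(a,z_i)\le2jr$, so that $h_0\ge h_1\ge\dots\ge h_T$. By the triangle inequality, both $h(a)$ and $h(b)$ lie in $[h_J,h_{J-1}]$. Consider three events:

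1. $h_0>m_0$;
2. $h_J\le m_\ell<h_{J-1}$ for some $1\le\ell\le L$;
3. $m_1<h_J<h_{J-1}\le m_0$.

If none occurs, then $h_J$ and $i:=h_{J-1}$ belong to one interval $(m_{\ell+1},m_\ell]$, and they are equal if $\ell=0$. As $z_i$ is within $R$ of both $a$ and $b$, we get $a,b\in C_i$.

The first event has probability at most $(1-1/N)^{m_0}\le\gamma$. For fixed hubs, the second occurs for at most $L$ values of $J$. Each value of $J$ causing the third gives a different index $h_J\in(m_1,m_0]$ whose hub is strictly closer to $a$ than all earlier hubs. By symmetry, a given index $i$ has this property with probability at most $1/i$. So the expected number of such values of $J$ is at most $1+\ln(m_0/m_1)$. By the choice of $T$, the last two events have total probability at most $\gamma$. $\square$

To test whether $x\in C_i$, we evaluate $\mathrm d(x,z_i)$. Only if it is at most $R$ do we compute $h(x)$, by scanning the hubs in order. The time is proportional to
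$$\mathrm{cost}_i(x):=1+h(x)\cdot\mathbf 1[\mathrm d(x,z_i)\le R]\le i+1.$$

**Lemma 2.2.** *For every $x$ and $i$, $\mathbb E[\mathrm{cost}_i(x)]\le2$. For every $\ell\ge1$, the expected number of level-$\ell$ clusters containing $x$ is at most $t_\ell$.*

*Proof.* Fix $R$, and let $q>0$ be the fraction of $X$ within distance $R$ of $x$. The event $\mathrm d(x,z_i)\le R$ has probability $q$. Given this event, $h(x)$ is a geometric variable truncated at $i$, with mean at most $1/q$. This proves the first claim.

For the second, let $k=\lfloor m_{\ell+1}\rfloor$. Membership in a cluster $C_i$ of level $\ell$ requires the first $k$ hubs to miss the ball around $x$ and $z_i$ to hit it. The expectation is therefore at most $m_\ell\, q(1-q)^k\le m_\ell/(k+1)\le t_\ell$. $\square$

## 3. An $O(\log\log n)$-Approximation Algorithm

For each level $\ell$, we define a bipartite graph $H_\ell$ on $X_\ell$ whose edges lie inside clusters. We then estimate its maximum matching size $M_\ell$ without building it. Let $K_\ell$ be the number of edges of $M^*$ that lie inside a cluster of level $\ell$.

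### 3.1. The Lowest Level

Let $H_0$ join all $a\in A$ and $b\in B$ that share a cluster of level $0$. Then $M_0\ge K_0$.

**Lemma 3.1.** *$M_0$ can be estimated with expected absolute error at most $\gamma N$ in expected time $O(m_0/\gamma^4)$.*

*Proof.* For $x$ in a cluster $C_i$ of level $0$, let $g(x)=\min\{|C_i\cap A|,|C_i\cap B|\}/|C_i|$. Let $g(x)=0$ outside $X_0$. Then $M_0=\sum_xg(x)$.

Sample $\lceil\gamma^{-2}\rceil$ points $x$ of $X$, and find the level-$0$ cluster of each, if any, in $O(m_0)$ time. Estimate $g(x)$ from $\lceil\gamma^{-2}\rceil$ uniform members of that cluster. Return $N$ times the average estimate. Each of the two sampling stages contributes expected error at most $\gamma N/2$.

A uniform member of $C_i$ is found by rejection sampling from $X$, in expected time $O(\sum_y\mathrm{cost}_i(y)/|C_i|)$. A sampled point $x$ falls in $C_i$ with probability $|C_i|/N$. The average time per member is thus $O(\frac1N\sum_{i\le m_0}\sum_y\mathrm{cost}_i(y))$, whose expectation is $O(m_0)$ by Lemma 2.2. $\square$

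### 3.2. The Higher Levels

Fix $1\le\ell\le L$, and write $t=t_\ell$, $m=m_\ell$, and $s=\lceil t^4\rceil$. Clusters can be very large, so we keep only a few of their edges.

Arrange $X$ in a uniformly random order. Call a point *crowded* if it lies in more than $t^2$ clusters of level $\ell$. The graph $H_\ell$ joins two uncrowded points $a\in A$ and $b\in B$ if some level-$\ell$ cluster $C_i$ contains both, and the closed interval $I$ between them in the order satisfies
$$|I\cap C_i|\le s\qquad\text{and}\qquad\sum_{y\in I}\mathrm{cost}_i(y)\le mt^5. \tag{3}$$

**Efficiency:** The degree of $H_\ell$ is at most $2st^2=O(t^6)$. To list the neighbors of $x$, first find its clusters in $O(m)$ time. If there are at most $t^2$, then for each one scan the order from $x$ in both directions until (3) fails. Finally, check each candidate for crowding in $O(m)$ time. The total time is $O(mt^7)$.

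**Correctness:** The discarded edges hardly affect the matching size.

**Lemma 3.2.** $\mathbb E[\max\{K_\ell-M_\ell,0\}]\le4N/t$.

*Proof.* Assign each of the $K_\ell$ edges to one cluster containing it, independently of the order. Within $C_i$, give sign $+1$ to the endpoints in $A$ of the edges assigned to $C_i$, sign $-1$ to their endpoints in $B$, and sign $0$ to all other members. These signs sum to zero.

Following the order, cut $C_i$ into consecutive groups of $s$ members, the last possibly smaller. Within each group, pair as many opposite signs as possible. A point has a nonzero sign in at most one cluster, so the pairs form a matching. There are three sources of loss.

*Unbalanced groups.* A cluster with a single group loses nothing. Any other cluster has at most $2|C_i|/s$ groups. Each is a sample without replacement from a population of mean zero, so the sum of its signs has second moment at most $s$. In expectation, at most $2|C_i|/\sqrt s$ signed points stay unpaired. Lemma 2.2 gives $\mathbb E\sum_i|C_i|\le Nt$, so the expected loss is at most $N/t$ pairs.

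*Costly groups.* Discard every group whose spanning interval violates the second condition of (3). The intervals of one cluster are disjoint, and $\mathbb E\sum_{i\le m}\sum_y\mathrm{cost}_i(y)\le2mN$. In expectation, we discard at most $2N/t^5$ groups, each with at most $t^4$ pairs.

*Crowded points.* Discard every pair that contains a crowded point. By Lemma 2.2 and Markov's inequality, the expected number of crowded points is at most $N/t$.

All remaining pairs are edges of $H_\ell$. $\square$

We now apply the following known result.

**Lemma 3.3** (Yoshida et al., 2009). *Suppose one can sample uniform vertices and list neighbors in a graph of maximum degree at most $\Delta$. Then $(\Delta/\gamma)^{O(1/\gamma^2)}$ operations suffice to estimate the maximum matching size divided by the number of vertices, within $\pm\gamma$, with probability at least $2/3$.*

**Lemma 3.4.** *$M_\ell$ can be estimated with expected absolute error at most $\gamma|X_\ell|+4N/t$ in expected time $O(N^{1+\varepsilon}/t)$.*

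*Proof.* Membership in $X_\ell$ can be tested in $O(m)$ time. Let $\varphi=|X_\ell|/N$, and let $\hat\varphi$ be its empirical value on $\lceil t^2\rceil$ samples, so that $\mathbb E|\hat\varphi-\varphi|\le1/t$.

If $\hat\varphi<2/t$, return $0$. Otherwise, apply Lemma 3.3 to $H_\ell$, taking the median of $O(\log t)$ runs to reduce the failure probability to $1/t$. Clip the answer to $[0,1]$ and multiply it by $\hat\varphi N$. Unless the median fails, the error in either case is at most $\gamma|X_\ell|+2N/t+|\hat\varphi-\varphi|N$. It never exceeds $N$, which gives the error bound.

Sampling from $X_\ell$ by rejection takes expected time $O(m/\varphi)$. By Markov's inequality, we reach this stage with probability at most $\varphi t/2$. Listing neighbors takes $O(mt^7)$ time. Since the degree is $O(t^6)$ and $1/\gamma\le t$, the total expected time is $m\,t^{O(1/\gamma^2)}$. For $C_0$ large enough, this is $O(mt^{f-1})=O(N^{1+\varepsilon}/t)$. $\square$

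### 3.3. From Matchings to Wasserstein Distances

**Lemma 3.5.** *There is $c=O(\gamma^{-3}\log\frac1{\varepsilon\gamma})$ such that, for any $r\ge0$, one can compute in expected time $O(n^{1+\varepsilon}/\gamma^6)$ a number $\hat F$ satisfying $F(r)-\gamma\le\hat F\le F(cr)+\gamma$ with probability at least $9/10$.*

*Proof.* Use the same random order at every level. The graphs $H_\ell$ are vertex-disjoint and their edges have length at most $4Tr$, so $\sum_\ell M_\ell\le M(4Tr)$. By Lemmas 2.1 and 3.2 and inequality (2),
$$\mathbb E\Big[\max\Big\{M(r)-\sum_\ell M_\ell,\,0\Big\}\Big]\le9\gamma N.$$
By Lemmas 3.1 and 3.4 and inequality (2), we estimate $\sum_\ell M_\ell$ with expected error at most $10\gamma N$, in expected time $O(m_0/\gamma^4+\gamma N^{1+\varepsilon})$. Multiply this estimate by $2/N$. Markov's inequality and (1) give the claim with error $O(\gamma)$, and it remains to divide $\gamma$ by a constant. $\square$

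Taking a median of logarithmically many runs makes every call below correct with high probability.

*Proof of Theorem 1.1.* If $\alpha\le\delta$, return $0$. Otherwise let $\gamma=\delta/4$, and write $r_\beta=W_{\infty,\beta}=\min\{r:F(r)\ge\beta\}$. In any plan of mass $\beta>\gamma$, the $\gamma$ units that travel farthest all travel at least $r_{\beta-\gamma}$, because the rest is a plan of mass $\beta-\gamma$. Hence
$$\gamma^{1/p}\,r_{\beta-\gamma}\le W_{p,\beta}\le r_\beta. \tag{4}$$

Apply the same observation to a plan attaining $r_{\alpha-\gamma}$. It shows that a set of points of $\mu$-mass at least $\gamma$ has distances to $B$ in the interval $[r_{\alpha-2\gamma},r_{\alpha-\gamma}]$. Sample $\tilde O(1/\gamma)$ points from $\mu$ and sort all their distances to $B$. With high probability, this list contains a value $r^*$ in that interval.

Accept a radius $r$ if Lemma 3.5 returns at least $\alpha-3\gamma$. Every tested $r\ge r^*$ is accepted, so binary search in the list finds an accepted $r\le r^*$. Acceptance implies $F(cr)\ge\alpha-\delta$. By (4), the output $w=cr$ satisfies
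$$W_{p,\alpha-\delta}\le r_{\alpha-\delta}\le w\le c\,r_{\alpha-\gamma}\le c\gamma^{-1/p}\,W_{p,\alpha}.\qquad\square$$

### 3.4. Algorithm for RPW Distance

*Proof of Corollary 1.2.* For the first part, compute a $(c_p,\delta)$-estimate $w_j$ of $W_{p,1-j\delta}$ for each $0\le j\le\lceil1/\delta\rceil$. Return the least $j\delta$ with $w_j\le c_pkj\delta$. This condition holds whenever $j\delta\ge\mathrm{RPW}_{p,k}$. When it holds, $W_{p,1-(j+1)\delta}\le c_pkj\delta$, and so $\mathrm{RPW}_{p,c_pk}\le(j+1)\delta$.

For the second part, use Theorem 1.1 to compute a $(c,\delta/2)$-estimate $w$ of $W_{p,1-\delta/2}$, and let $\delta'=\delta/(2c)$. If $\mathrm{RPW}_{p,1}\le\delta'$, then $w\le c\delta'<\delta$. If $\mathrm{RPW}_{p,1}>\delta$, then $w\ge W_{p,1-\delta}>\delta$. $\square$

## 4. A Lower Bound for Every Constant Factor

In this section, we prove Theorem 1.3, using fresh notation. In YES instances, a small surplus of mass is relayed along $2K-1$ unit edges. In NO instances, it must jump a distance $D$. With $K=\Theta(D)$, the two costs differ by a factor $\Omega(D^{1-1/p})$, which is unbounded when $p>1$.

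The idea of hiding a hierarchy of rare edges behind small classes of misleading vertices, and of analyzing it on a tree, is due to Behnezhad et al. (2023). Here the misleading vertices must also avoid creating short paths, and a single query sees up to $D$ steps of the graph.

### 4.1. Construction

Choose an integer $D$ with $D^{1-1/p}>3200c$ and $D\le2^{D(1-1/p)}$. Put
$$K=200D,\quad\theta=\frac1{20cK},\quad s=\frac{\theta^K}2,\quad\eta=\frac{\theta s}D,\quad\delta=\frac s{2c}.$$
These are constants, and asymptotic notation refers to $N\to\infty$. Let $\Delta=N^{1/(100D)}$ and $\rho=\Delta^{-1/2}$, so that $\rho^K=1/N$.

**Types:** Define a distribution $\pi$ on $\{0,\dots,D\}$ by $\pi(D)=\theta$ and $\pi(j)=\eta$ for $0<j<D$. Then $\pi(0)\ge1-2\theta$. Let $P$ be the Markov chain that moves from $j$ to each adjacent state with probability $\eta/(4\pi(j))$ and otherwise stays put. Let $P'(j,j')=(1-\rho)P(j,j')+\rho\,\pi(j')$. Both chains are reversible with respect to $\pi$.

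A *type* is a vector $x\in\{0,\dots,D\}^K$, with weight $\pi(x)=\prod_i\pi(x_i)$. For a pair of types $x,y$ and $i<K$, *gate $i$ is open* if $x_{i+1}=y_{i+1}=D$. Gate $K$ is always open in the YES case and never open in the NO case. Define
$$\kappa(x,y)=\prod_{i\text{ open}}P'(x_i,y_i)\prod_{i\text{ closed}}P(x_i,y_i).$$
Summing over $y_1,\dots,y_K$ in that order gives $\sum_y\kappa(x,y)=1$. Moreover, $\pi(x)\kappa(x,y)$ is symmetric in $x$ and $y$.

**Graph:** Take $N$ so that every $N\pi(x)$ is an integer. The multigraph $G$ has $N\pi(x)$ vertices of type $x$. Two distinct vertices of types $x$ and $y$ are joined by an independent Poisson number of edges with mean $\Delta\kappa(x,y)/(N\pi(y))$. With probability $1-o(1)$, all degrees are at most $2\Delta$. The *label* of a vertex is the first coordinate of its type.

**Distributions:** Let $U$ be uniform on all vertices, and $U_j$ uniform on those with label $j$. Put
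$$\mu^*=(1-s)U+sU_0,\qquad\nu^*=(1-s)U+sU_D.$$
Both give each vertex a mass of at most $2/N$ that depends only on its label. For a large constant integer $C$, let $A$ and $B$ each have $CN$ points, located at independent samples from $\mu^*$ and $\nu^*$, respectively. Let $\mu$ and $\nu$ be uniform on $A$ and $B$. Distinct points located at vertices $u$ and $v$ have distance
$$\frac\delta2+\lambda\min\{\mathrm{dist}_G(u,v),D\},\qquad\text{where }\lambda=\frac{\delta}{2(2Ks)^{1/p}}.$$
This is a metric. Since $s\le2^{-D}$, we have $\lambda D\le Ds^{1-1/p}/8\le1/8$, so its diameter is at most $1$.

### 4.2. Analysis

An *exploration* of $G$ may draw a uniform vertex, or list the edges at a vertex it has already seen. It observes labels and recognizes repeated vertices, but it does not observe types. Its *size* is the number of vertices returned, counted with multiplicity. The following lemmas are proved in Appendix A.

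**Lemma 4.1.** *With probability $1-o(1)$, $\mathrm{RPW}_{p,1}\le\delta$ in the YES case and $\mathrm{RPW}_{p,1}>c\delta$ in the NO case.*

**Lemma 4.2.** *An exploration of size at most $N^{0.49}$ accepts in the two cases with probabilities that differ by $o(1)$.*

**Lemma 4.3.** *For every algorithm making at most $n^{6/5}$ distance queries, there is an exploration with the following property. On each fixed $G$ of maximum degree at most $2\Delta$, it has expected size $O(N^{0.46})$ and reproduces the acceptance probability of the algorithm up to $o(1)$.*

*Proof of Theorem 1.3.* Given such an algorithm, run the exploration of Lemma 4.3. Abort if it meets a degree above $2\Delta$ or its size would exceed $N^{0.49}$, which happens with probability $o(1)$. By Lemma 4.2, the algorithm accepts in the two cases with probabilities that differ by $o(1)$. By Lemma 4.1, it cannot be correct with probability $2/3$ on every input. $\square$

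## A. Missing Proofs and Details of Section 4

**Proof of Lemma 4.1.** The empirical distribution of $CN$ samples on $N$ vertices has expected total variation error at most $C^{-1/2}$. By McDiarmid's inequality, for large $C$ the errors of $A$ and $B$ sum to at most $s/(10c)$ with probability $1-o(1)$. A plan for $(\mu^*,\nu^*)$ then becomes one for $(\mu,\nu)$, and conversely, after deleting at most this much mass. Let $s'=s\,\pi(0)^{K-1}\ge s-s/(10c)$.

*YES case.* Start from the type $y^0=(0,\dots,0)$. Set coordinates $K,K-1,\dots,1$ to $D$, one at a time, and then return coordinates $2,3,\dots,K$ to $0$. This gives distinct types $y^0,\dots,y^{2K-1}$, the last being $(D,0,\dots,0)$. Each step changes a coordinate whose gate is open, so $\kappa(y^j,y^{j+1})\ge\rho\theta4^{-K}$.

Two sets of $\Delta^{-1/8}N$ vertices of consecutive types therefore span no edge with probability $\exp(-\Omega(\Delta^{1/4}N))$. By a union bound over at most $4^N$ choices, with probability $1-o(1)$ every such pair of sets spans an edge. Let $V_j$ be uniform on the vertices of type $y^j$. By the max-flow min-cut theorem, all but $o(1)$ of $V_j$ can be transported to $V_{j+1}$ along single edges.

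We have $\mu^*\ge(1-s)U+s'V_0$ and $\nu^*\ge(1-s)U+s'V_{2K-1}$. Move $s'V_j$ to $s'V_{j+1}$ for each $j$. Leave $(1-s)U-s'\sum_{j=1}^{2K-2}V_j$ in place; this measure is nonnegative because $(1-s)\pi(y^j)\ge s$. The resulting plan has mass $1-s+s'-o(1)$, of which at most $2Ks$ moves, by one edge. After the sampling loss, its mass still exceeds $1-\delta$. Hence $W_{p,1-\delta}\le\delta/2+\lambda(2Ks)^{1/p}=\delta$.

*NO case.* Let $S$ be the set of vertices of type $y^0$, and let $S'$ be the set of vertices within graph distance $D-1$ of $S$. If all coordinates of a type are below $D$, then all gates are closed, and an edge changes each coordinate by at most one. Thus all coordinates in $S'$ are below $D$. Every type in $S'\setminus S$ has a coordinate strictly between $0$ and $D$, so
$$\mu^*(S)-\nu^*(S')\ge s'-K\theta s\ge s-\frac{3s}{20c}.$$
Allowing for the sampling error, a plan between $\mu$ and $\nu$ sends at most $1-3s/4$ mass over graph distances below $D$. A plan of mass $1-c\delta=1-s/2$ must send at least $s/4$ over graph distance $D$ or more. Therefore
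$$W_{p,1-c\delta}\ge\lambda D(s/4)^{1/p}\ge\delta D^{1-1/p}/3200>c\delta.\qquad\square$$

**Proof of Lemma 4.2.** We first replace $G$ by a forest. When the edges at a vertex of type $x$ are first listed, generate $\mathrm{Poisson}(\Delta)$ children with independent types from $\kappa(x,\cdot)$. Place each child at a uniform vertex of its type. Discarding the children placed at the current vertex or at previously listed vertices gives exactly the law of the new edges of $G$.

Each child, and each uniformly drawn vertex, lands on an already seen vertex with probability $O(N^{-0.51})$. So, except with probability $O(N^{-0.02})$, the exploration behaves as on a random forest. Its roots have types drawn from $\pi$, its children have types drawn from $\kappa$, and the numbers of children are independent of the types.

Next, we generate the types lazily, in the manner of coupling from the past (Propp and Wilson, 1996). For each non-root node and each coordinate $i$, take a *seed* $(I,\omega,Y)$, where $I\sim\mathrm{Bernoulli}(\rho)$, $\omega$ is uniform on $[0,1]$, and $Y\sim\pi$, all independently. If $I=1$ and gate $i$ is open between the node and its parent, the coordinate equals $Y$. Otherwise it takes a $P$-step from the parent's value $j$, going down if $\omega\le P(j,j-1)$ and up if $\omega>1-P(j,j+1)$. Applied for $i=K,\dots,1$, this rule realizes $\kappa$.

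Call a seed *falling* if $I=0$ and $\omega\le\eta/4$, which has probability at least $\eta/8$. After $D$ consecutive falling seeds, the coordinate is $0$, whatever its earlier value.

The procedure $\mathrm{Eval}(i,v)$ walks from $v$ toward the root, reading the seeds of coordinate $i$. It stops after $D$ consecutive falling seeds, or at the root, whose $i$th coordinate it reads. For each seed with $I=1$ that it reads for the first time, it determines and stores the state of gate $i$ on that edge. For $i<K$ this takes two calls to $\mathrm{Eval}(i+1,\cdot)$, and for $i=K$ it takes one *inspection* of the case, YES or NO. This information determines coordinate $i$ of $v$.

We claim that a call reads at most $C_1=D(8/\eta)^D$ new seeds of its own coordinate in expectation, given the past. If its walk meets a previously read seed that is not falling, then from there on it retraces an earlier call and reads nothing new. Before that, all old seeds on the walk are falling, so any $D$ successive new seeds that are all falling end the walk. New seeds are independent of the past, which proves the claim.

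By Wald's identity, a call finds at most $\rho C_1$ new seeds with $I=1$ in expectation. The exploration needs one call to $\mathrm{Eval}(1,\cdot)$ per node. So the expected number of inspections is at most $N^{0.49}(2\rho C_1)^K=O(N^{-0.51})$. The two cases proceed identically until the first inspection. $\square$

**Proof of Lemma 4.3.** Fix $G$. Call two vertices *near* if their graph distance is below $D$, and *far* otherwise. The *ball* of a vertex is the set of vertices near it. A ball can be explored with size $O(N^{0.01})$, and it has mass at most $\beta:=2(2\Delta)^D/N=O(N^{-0.99})$ under $\mu^*$ and $\nu^*$. Put $Q=n^{6/5}$ and $q=\lceil n^{3/4}\rceil$, and assume that no query is repeated.

We strengthen the oracle. On a query, it answers "far" if the two locations are far, and otherwise reveals both locations. It also reveals the location of any point that has taken part in $q$ queries. There are at most $2Q/q$ such *forced* revelations. For a point $x$ that is still hidden, let $\psi_x$ be its prior ($\mu^*$ or $\nu^*$), conditioned on being far from the revealed points with which $x$ has been compared.

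*Claim.* Given the record so far, the location law of a hidden point $x$ is pointwise within a factor $1\pm O(q\beta)$ of $\psi_x$. The same holds, with $\psi_x\otimes\psi_y$, for two hidden points $x,y$ that have not been compared with each other.

To prove the claim, first condition only on the answers that do not involve the one or two points in question. Each other hidden point is subject to at most $q$ constraints. Given all remaining locations, it follows its prior restricted to a set of mass at least $1-q\beta\ge1/2$. So it lies in any given ball with probability at most $2\beta$. Now fix locations for the points in question. Their at most $2q$ constraints with other hidden points all hold with probability between $1-4q\beta$ and $1$. The true law is proportional to this probability times $\psi_x$, or times $\psi_x\otimes\psi_y$. This proves the claim.

Define an *ideal* oracle that generates each answer from $\psi_x$, or $\psi_x\otimes\psi_y$, in place of the true conditional law. We compare the two oracles by bounding the Kullback–Leibler divergence of each step by its $\chi^2$-divergence. A forced revelation contributes $O(q^2\beta^2)$. A query with a hidden endpoint contributes $O(q^2\beta^3)$, since the answers other than "far" have total probability $O(\beta)$. A query between revealed points contributes nothing. By the chain rule, the two records have divergence
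$$O\big((Q/q+Q\beta)\,q^2\beta^2\big)=O(N^{0.45-0.48})=o(1).$$
By Pinsker's inequality, their total variation distance is $o(1)$.

It remains to implement the ideal oracle by an exploration. Explore the ball of every revealed location. These balls determine the distances between revealed points, and also the value $\psi_x(v)$ for every seen vertex $v$. In particular, a query with a revealed endpoint can be answered from them. A sample from $\psi_x$, as needed for a forced revelation, is obtained by rejection from $O(1)$ uniform vertices in expectation.

For a query between hidden points $x$ and $y$, answer "far" at once with probability $1-2\beta$. Otherwise, draw $v\sim\psi_x$ and explore its ball. For each $w$ in this ball, reveal the locations $(v,w)$ with probability $\psi_y(w)/(2\beta)$, and answer "far" with the remaining probability. These probabilities sum to at most $1$, and each near pair $(v,w)$ is revealed with probability exactly $\psi_x(v)\psi_y(w)$.

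In expectation, we explore $O(Q/q+Q\beta)=O(N^{0.45})$ balls, for a total size of $O(N^{0.46})$. $\square$
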